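# An Attainable Wage Need Not Be Learnable: Computational Limits on No-Regret Bargaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated wage negotiators are often modeled as no-regret learners. For the $n$-round alternating-offer game, Kamp and Fish (2024) support this model with an algorithm that weighs exponentially many strategies. We ask what wage a learner can secure in polynomial time, and we give answers that are tight under standard complexity assumptions.

First, if the best strategy in hindsight earns $\alpha(1+\ln(1/\alpha))$ per negotiation, then an efficient learner can earn about $\alpha$ by insisting on a fixed present value. When $n$ grows and the discount factor is $1-\Theta(1/n)$, no efficient learner can guarantee a constant more within polynomially many negotiations, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The best worst-case regret per negotiation is then $1/e$, which a rule that ignores all feedback already achieves.

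Second, we fix the discount factor $\delta$, allow unlimited rounds, and put offers on a grid of step $1/T$. Under the randomized Exponential Time Hypothesis, the best regret over $T$ negotiations in time $O(T^c)$, for fixed $c\ge2$, is $T\exp(-\Theta(\sqrt{\ln(1/\delta)\ln T}))$. Without a time limit, regret $\tilde O(\sqrt T)$ is possible. Both lower bounds hold with full feedback against i.i.d. opponents, who are not required to play an equilibrium.

## 1 Introduction

When software negotiates on a worker's behalf, her wage depends on what the software is able to learn. The usual reassurance is a no-regret guarantee: whatever employers do, the software eventually performs about as well as the best fixed strategy. Under this guarantee, a wage that some fixed strategy attains is a wage that the worker will eventually earn.

Kamp and Fish (2024) study inequality among agents of equal merit in a bargaining game $\mathcal G^{(n)}$, where a strategy lists an offer or an acceptance threshold for each of $n$ rounds. They motivate their learning dynamics by showing that discretized Follow the Regularized Leader is no regret in this game. On a grid of step $1/D$, that algorithm optimizes over $(D+1)^n$ strategies.

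In this paper we ask **how much of the attainable wage a negotiator can secure with a feasible amount of computation.** One might expect backward induction to remove the exponential cost. However, an opponent's behavior can be correlated across rounds. Each offer then screens the opponents, and changes which of them remain at the table.

Section 3 treats patient agents. Let
$$\Phi(\alpha)=\alpha\left(1+\ln\tfrac1\alpha\right).$$
If the best strategy earns $\Phi(\alpha)$, then a *stubborn* strategy, which insists on one present value throughout, earns $\alpha$. This follows from a familiar pricing argument. Our first main result is that efficient learners cannot improve on any point of this curve, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The result concerns growing $n$, discount factor $1-\Theta(1/n)$, and polynomially many negotiations. If one-way functions exist, it also yields a wage gap in the same regime. Two candidates can have equal merit, the same learning algorithm, and nearly equal attainable wages, while one earns about $2/e$ and the other at most about $1/e$.

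Section 4 fixes the discount factor $\delta$, so that only the early rounds matter. Sublinear regret is then achievable in polynomial time, but the rate is slow. Assume the randomized Exponential Time Hypothesis, take $D=T$, and fix a time budget $O(T^c)$ with $c\ge2$. For every sufficiently large $n$, including $n=\infty$, we show that the best regret is
$$T^{1-\Theta(1/H)},\qquad H=\min\left\{n,\left\lceil\sqrt{\ln T/\ln(1/\delta)}\right\rceil\right\}.$$
This lower bound holds even if opponents never withdraw a concession.

Section 2 discusses earlier work. The proofs are in the appendix.

## 2 Related Work

### 2.1 Learning and Inequality in Bargaining

Our game and feedback model come from Kamp and Fish (2024), who build on Fish and Stark (2022). Their learned wage gaps arise from different initial conditions. Kamp, Liebman, and Fish (2025) continue the study of convergence in self-play. Other work traces unequal outcomes to different speeds of adaptation (Bruner 2019; Michailidis, Ghebreab, and Santos 2026). These works do not address the cost of computing a good strategy, and we know of no earlier computational lower bound for $\mathcal G^{(n)}$. The idea that intractability can create an economic asymmetry appears in Arora et al. (2010), for financial derivatives.

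### 2.2 Hardness of No-Regret Learning

Daskalakis and Syrgkanis (2016) show that no-regret bidding in simultaneous second-price auctions is intractable. Roughgarden and Wang (2016) give constant-factor upper and lower bounds for learning bidder-specific reserve prices. Like them, we turn an online learner into an offline algorithm by feeding it random samples. For bargaining, we obtain matching bounds on both the achievable payoff and the rate of convergence.

### 2.3 Pricing

A sequence of demands resembles a sequence of posted prices. Xiao, Liu, and Huang (2020) prove that exactly optimal sequential pricing is NP-hard when the seller also orders the buyers. In multi-product pricing, a single price gives a logarithmic approximation (Aggarwal et al. 2004). Chalermsook et al. (2012) prove nearly logarithmic hardness when buyers take the cheapest item they want. Those ratio bounds concern a different purchase rule and do not identify the additive loss, which is what regret measures.

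Our Proposition 1 adapts the prior-free pricing rule of Bergemann and Schlag (2008), whose regret is $1/e$, and the bandit pricing method of Kleinberg and Leighton (2003). Our contribution is the converse: full information about the opponents does not let an efficient learner beat these guarantees.

### 2.4 Hardness and Discretization Techniques

Theorem 2 starts from the hardness of agnostically learning monomials (Feldman 2006; Feldman et al. 2012). Theorem 5 uses the standard grouping of Boolean variables into large labels. Its encoding by signed orthants is close in spirit to hardness results for box discrepancy (Giannopoulos et al. 2012). The adaptive grid in Algorithm 1 borrows the idea of subdividing heavily used intervals from quantile summaries (Shrivastava et al. 2004).

## 3 Unequal Wages via Computational Hardness

This section sets up the game, determines what efficient learners can guarantee when agents are patient, and derives a wage gap.

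### 3.1 The Bargaining Model

A learner and an opponent split a unit surplus. They alternate as proposer for at most $n$ rounds, with a rational discount factor $\delta\in(0,1)$. Our results hold whichever agent proposes first. Offers and thresholds lie in $\mathcal S=\{0,1/D,\dots,1\}$.

We express both strategies in terms of the learner's share.

- The learner's **demand** $d_r$ in round $r$ is her acceptance threshold if she responds, and one minus her offer if she proposes.
- The opponent's **concession** $v_r$ is its offer if it proposes, and one minus its threshold if it responds.

A deal occurs in the first round $r$ with $d_r\le v_r$, and the learner receives
$$u(d,v)=\begin{cases}\delta^{r-1}d_r&\text{if she proposes in round }r,\\ \delta^{r-1}v_r&\text{if she responds in round }r.\end{cases}$$
She receives $0$ if there is no deal. This is $\mathcal G^{(n)}$ with the first round undiscounted. Demands outside $\mathcal S$ would not help her, since rounding them up preserves every deal.

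The game is played at steps $t=1,\dots,T$ against a sequence $v^{(1)},\dots,v^{(T)}$ fixed in advance. After choosing $d^{(t)}$, the learner sees all of $v^{(t)}$. Her regret is
$$\sup_d\sum_{t}u(d,v^{(t)})-\mathbb E\sum_t u(d^{(t)},v^{(t)}).$$
In this section, a learner is **efficient** if it is a randomized algorithm whose running time is polynomial in $n$, $D$, $T$ and the bit length of $\delta$. It **earns** $x$ if its expected payoff per step is $x$.

A **population** $\mu$ is an explicitly listed distribution over concession vectors. To play against $\mu$ is to face independent draws from it. The **attainable wage** is
$$\mathrm{OPT}(\mu)=\sup_d\ \mathbb E_{v\sim\mu}\,u(d,v).$$

### 3.2 What an Efficient Learner Can Guarantee

The **stubborn strategy** $d^z$ with target $z\in(0,1]$ demands $\min\{1,z\delta^{1-r}\}$ in round $r$, rounded up to $\mathcal S$.

**Proposition 1.** *For all $n$, $\delta$, $D$ and $T\ge2$:*

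*(a) Playing $d^z$, with $z$ drawn from the density $1/z$ on $[1/e,1]$, gives regret at most $T/e$.*

*(b) There is an efficient learner that plays only stubborn strategies and earns at least $\alpha-O(T^{-1/3}\sqrt{\log T})$ whenever the best fixed strategy earns at least $\Phi(\alpha)$, for any $\alpha\in(0,1]$.*

The rule in (a) does no learning, and the learner in (b) tunes a single number. Our first main theorem shows that both guarantees are the best possible.

**Theorem 2.** *Fix rational $\alpha,\varepsilon\in(0,1)$, and let $D=\lceil3/\varepsilon\rceil$ and $\delta=1-1/(Dn)$. Given $n$ and a population $\mu$, it is NP-hard to distinguish*
$$\mathrm{OPT}(\mu)\ge\Phi(\alpha)-\varepsilon\qquad\text{from}\qquad\mathrm{OPT}(\mu)\le\alpha+\varepsilon.$$
*Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient learner with $T$ polynomial in $n$ earns at least $\alpha+2\varepsilon$ against every population of the first kind.*

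The gap $\Phi(\alpha)-\alpha=\alpha\ln(1/\alpha)$ has maximum $1/e$, at $\alpha=1/e$. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient learner has a regret bound of the form
$$(1/e-\eta)T+\mathrm{poly}\big(n,D,\tfrac1{1-\delta}\big)\,T^{1-\eta}$$
for a constant $\eta>0$. Since $\Phi(\alpha)/\alpha$ is unbounded, no constant fraction of the attainable wage can be guaranteed within polynomially many steps either.

In the hard populations, each opponent moves through higher and higher wage levels until it reaches a private limit, and then stops conceding. At each level it accepts that wage only in certain rounds. The right choice of rounds closes the deal with opponents who are at their limit and lets the others continue. Finding those rounds is as hard as learning a noisy disjunction.

### 3.3 Disparity Between Equal Candidates

In Theorem 2 the hard population may depend on the learner. A cryptographic assumption gives one construction that works against all learners. The **descending strategy** demands $\frac{D-1}D,\frac{D-2}D,\dots,\frac1D$ in the learner's first $D-1$ proposals, and demands $1$ in all other rounds.

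**Corollary 3.** *Suppose one-way functions exist, and take $\alpha,\varepsilon,D,\delta$ as in Theorem 2. There is a randomized polynomial-time algorithm that, on input $1^j$, outputs $n\ge j$ and populations $\mu_1,\mu_2$ such that:*

1. *Both attainable wages lie in $[\Phi(\alpha)-\varepsilon,\Phi(\alpha)]$.*
2. *The descending strategy earns at least $\Phi(\alpha)-\varepsilon$ against $\mu_1$.*
3. *Each efficient learner with $T$ polynomial in $n$ earns at most $\alpha+2\varepsilon$ against $\mu_2$, except with probability negligible in $j$. This holds even if the learner is given $\mu_2$.*

Suppose a firm uses $\mu_1$ with one candidate and $\mu_2$ with another. Both run the learner of Proposition 1(b), with the descending strategy added as one more option. For $\alpha$ near $1/e$, small $\varepsilon$ and large polynomial $T$, the first earns about $2/e$ and the second at most about $1/e$.

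### 3.4 Discussion

The two candidates create the same surplus and receive the same kind of feedback. Their opportunities, measured by the best wage available to each, are almost equal. Publishing the firm's policy does not close the gap. Neither does letting the learner react to events within a negotiation, as the proof shows.

There are two limitations. We do not claim that the firm's strategies are best responses, so Corollary 3 is not an equilibrium result. Also, these populations require very patient agents and opponents who withdraw concessions. The next section drops both of those requirements.

## 4 Slow Learning via Screening

We now fix $\delta$ and write $\lambda=\ln(1/\delta)$. We also fix $n$, allowing $n=\infty$. A strategy is written as a finite list whose last entry repeats. Running time is measured as a function of $T$. Define the **effective horizon**
$$H=\min\left\{n,\left\lceil\sqrt{(\ln T)/\lambda}\right\rceil\right\}.$$

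Without a time limit, and with $D\le T$, regret $\tilde O(\sqrt T)$ is easy to obtain. One runs Hedge (exponential weights) over all strategies for the first $\min\{n,\lceil(\ln T)/\lambda\rceil\}$ rounds. For $n=\infty$ and $D=T$, this takes time $T^{\Theta(\log T)}$.

### 4.1 Learning to Bargain via an Adaptive Grid

A fixed coarse grid is inadequate, because a tiny change in one demand can change which opponents reach later rounds. Algorithm 1 refines its grid where concessions accumulate.

> **Algorithm 1: Hedge on an adaptive grid**
>
> Set $K=\lceil T^{1/(3H)}\rceil$ and $B=\lceil T/K\rceil$. For each round $r\le H$, partition $\mathcal S$ into the nonempty cells $\mathcal S\cap[i/K,(i+1)/K)$, for $0\le i\le K$. Give each cell a counter, initially $0$.
>
> An *expert* demands the minimum of some current cell in each round $r\le H$, and demands $1$ afterward. At each step $t$:
>
> 1. Play an expert chosen by Hedge. Update Hedge, counting deals after round $H$ as payoff $0$.
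> 2. For each $r\le H$, increment the counter of the round-$r$ cell containing $v^{(t)}_r$.
> 3. Halve every cell that has more than one point and whose counter has reached $B$. Start the new counters at $0$. If any cell was halved, restart Hedge on the new experts.

**Theorem 4.** *Fix $\delta$ and $n\le\infty$, and let $D\le T$. Algorithm 1 runs in time $O(T^2)$. For all $T$ large enough in terms of $\delta$, its regret is at most $T^{1-1/(4H)}$.*

### 4.2 A Matching Lower Bound

The **randomized Exponential Time Hypothesis** (rETH) is the randomized form of the hypothesis of Impagliazzo and Paturi (2001). It says that, for some $s>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{s\nu})$. Call an opponent **monotone** if $v_1\le v_2\le\cdots$.

**Theorem 5.** *Assume rETH. For every $c\ge2$ there is a constant $C$ with the following property. Fix any rational $\delta\in(0,1)$ and any $n$ with $C\le n\le\infty$, and let $D=T$. Every learner running in time $O(T^c)$ has, for infinitely many $T$, expected regret greater than $T^{1-C/H}$ against some population of monotone opponents.*

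In the proof, opponents concede just fast enough to offset discounting. Small additional concessions in three rounds encode a clause of a formula. A late round then makes waiting profitable against some opponents and costly against the others. Screening these opponents optimally amounts to satisfying the formula.

### 4.3 Discussion

Assume rETH and take $D=T$, as Kamp and Fish do in their regret bound. For finite $n$, the degree of the running time must grow with $n$ if regret $\tilde O(\sqrt T)$ is to be preserved. Under a fixed budget $O(T^c)$, the best regret for large $n$ is $T^{1-\Theta(1/n)}$. For $n=\infty$ it is
$$T\exp\left(-\Theta\left(\sqrt{\ln(1/\delta)\,\ln T}\right)\right).$$
The implied constants may depend on $c$ but not on $\delta$. In particular, with unlimited rounds, no polynomial-time learner has regret $O(T^{0.99})$ at any rational discount factor in $(0,1)$.

These are worst-case, asymptotic results, and they do not say that two learners will generate hard instances for each other. Whether that can happen in self-play is open. So is the constant that replaces $1/e$ when agents are patient and opponents are monotone.

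## Appendix A: Section 3 Proofs

We repeatedly use the identity $\Phi(\alpha)=\int_0^1\min\{1,\alpha/z\}\,dz$. It shows that $\Phi$ is strictly increasing on $[0,1]$, with $\Phi(0)=0$.

### A.1 Stubborn Strategies

**Proof of Proposition 1.** Let $w(v)=\max_r\delta^{r-1}v_r$. Every strategy has $u(d,v)\le w(v)$. We claim that
$$u(d^z,v)\ge z\cdot\mathbf 1[w(v)\ge z].\tag{1}$$
Suppose $\delta^{r-1}v_r\ge z$. Since $v_r\in\mathcal S$, we have $d^z_r\le v_r$, so a deal occurs in some round $r'\le r$. In that round $z\delta^{1-r'}\le z\delta^{1-r}\le1$. The payoff is therefore at least $\delta^{r'-1}d^z_{r'}\ge z$.

(a) By (1), the expected payoff against $v$ is at least
$$\int_{1/e}^1\mathbf 1[w(v)\ge z]\,dz\ge w(v)-1/e.$$
Summing over the steps gives the bound.

(b) Let $F(z)$ be the fraction of steps with $w(v^{(t)})\ge z$, and let $z^*$ attain $a=\max_{z\in[0,1]}zF(z)$. Then
$$\Phi(\alpha)\le\frac1T\sum_tw(v^{(t)})=\int_0^1F(z)\,dz\le\Phi(a),$$
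so $a\ge\alpha$. Let $K=\lceil T^{1/3}\rceil$. Rounding $z^*$ down and applying (1) shows that some target in $\{1/K,\dots,1\}$ earns at least $\alpha-1/K$. (This is trivial if $z^*<1/K$.) Run Exp3 on these $K$ targets. Its expected regret against the best of them is $O(\sqrt{TK\log K})$ (Auer et al. 2002), which gives the claim. ∎

### A.2 Hardness for Patient Agents

We need three lemmas. The first connects learning to the attainable wage.

**Lemma A.1.** *Against a population $\mu$, a learner with expected regret $\mathrm{Reg}$ earns between $\mathrm{OPT}(\mu)-\mathrm{Reg}/T$ and $\mathrm{OPT}(\mu)$. Its earnings can be estimated to within $\eta$, with failure probability $p\le1/3$, from $O(\eta^{-2}\log(1/p))$ independent runs.*

*Proof.* The upper bound holds because $v^{(t)}$ is independent of $d^{(t)}$. The lower bound holds because $\mathbb E\sup_d\sum_tu(d,v^{(t)})\ge T\cdot\mathrm{OPT}(\mu)$. The last claim is Hoeffding's inequality. ∎

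**Lemma A.2** (Feldman et al. 2012, strengthening Feldman 2006). *For each constant $\xi>0$, given an explicit distribution of Boolean vectors with Boolean labels, it is NP-hard to distinguish these cases:*

- *YES: some conjunction of literals agrees with the label with probability at least $1-\xi$.*
- *NO: every halfspace agrees with the label with probability at most $1/2+\xi$.*

We use the NO case only for conjunctions and constants. Say that a set $A\subseteq[M]$ **hits** $x\in\{0,1\}^M$ if $x_i=1$ for some $i\in A$. For a distribution $P$, write $P(A)$ for the probability that $A$ hits $x\sim P$.

**Lemma A.3.** *For each rational $\xi\in(0,1/4)$, given explicit distributions $P_+,P_-$ on $\{0,1\}^M$, it is NP-hard to distinguish these cases:*

- *YES: some $A$ has $P_+(A)\ge1-4\xi$ and $P_-(A)\le4\xi$.*
- *NO: every $A$ has $P_+(A)\le P_-(A)+4\xi$.*

*Proof.* Take an instance of Lemma A.2, flip the labels, and append the negation of each coordinate. By De Morgan's law, conjunctions for the old instance correspond to the predictors "$A$ hits $x$" for the new one, with the same agreement.

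Let $\pi$ be the probability of label $1$. If $|\pi-1/2|>\xi$, a constant predictor rules out the NO case, and we output a fixed YES instance. Otherwise let $P_+$ and $P_-$ be the distributions conditional on labels $1$ and $0$.

In the YES case each label has probability at least $1/4$, so both conditional error rates are at most $4\xi$. In the NO case the agreement of any $A$ is
$$\tfrac12+\tfrac12\big(P_+(A)-P_-(A)\big)+\big(\pi-\tfrac12\big)\big(P_+(A)+P_-(A)-1\big)\le\tfrac12+\xi.$$
The last term on the left is at least $-\xi$, so $P_+(A)-P_-(A)\le4\xi$. ∎

**Proof of Theorem 2.** Apply Lemma A.3 with $\xi=\varepsilon/(12D)$.

*The population.* Let $n=2(D-1)M$. Divide the learner's proposing rounds, in order, into $D-1$ blocks of $M$ rounds. Let $Q_\ell=\min\{1,\alpha D/\ell\}$ for $1\le\ell<D$, and let $Q_D=0$. An opponent is generated as follows.

1. Draw a limit $L\in\{0,\dots,D-1\}$ with $\Pr[L\ge\ell]=Q_\ell$.
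2. For the blocks $\ell=1,\dots,D-1$, independently draw $x^\ell\sim P_-$ if $\ell<L$, and $x^\ell\sim P_+$ if $\ell=L$. Set $x^\ell=0$ if $\ell>L$.
3. Concede $x^\ell_i\cdot\ell/D$ in the $i$th round of block $\ell$. Offer $0$ whenever proposing.

Since $D$ is constant, this population can be listed in polynomial time. Comparing $\mathbb E[L/D]=\frac1D\sum_\ell Q_\ell$ with the integral for $\Phi$ gives
$$\Phi(\alpha)-1/D\le\mathbb E[L/D]\le\Phi(\alpha).\tag{2}$$

*YES case.* Let $A$ be the promised set. The learner demands $\ell/D$ in the rounds of block $\ell$ indexed by $A$, and demands $1$ in all other rounds. Condition on any value $L\ge1$. With probability at least $1-4D\xi$, the set $A$ misses $x^1,\dots,x^{L-1}$ and hits $x^L$. The learner then obtains the share $L/D$. Since $\delta^n\ge1-1/D$,
$$\mathrm{OPT}(\mu)\ge(1-\tfrac1D)(1-4D\xi)\,\mathbb E[L/D]\ge\Phi(\alpha)-\tfrac2D-4D\xi\ge\Phi(\alpha)-\varepsilon.$$

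*NO case.* Fix any strategy. Let $A_\ell$ index the rounds of block $\ell$ in which it demands at most $\ell/D$, and put $a_\ell=P_-(A_\ell)$. Let $E_\ell$ be the event that $\ell$ is the first block for which $A_\ell$ hits $x^\ell$.

A deal with positive payoff must occur in some block $\ell$. It implies $E_\ell$ and pays at most $\ell/D$. Writing $b_\ell=\prod_{i<\ell}(1-a_i)$, we have
$$\Pr[E_\ell]=b_\ell\big(\Pr[L=\ell]\,P_+(A_\ell)+Q_{\ell+1}a_\ell\big)\le b_\ell a_\ell Q_\ell+4\xi\Pr[L=\ell].$$
Now $(\ell/D)Q_\ell\le\alpha$, and $\sum_\ell b_\ell a_\ell=\sum_\ell(b_\ell-b_{\ell+1})\le1$. Hence the expected payoff is at most
$$\sum_\ell\frac\ell D\Pr[E_\ell]\le\alpha+4\xi\le\alpha+\varepsilon.$$

*Learners.* A learner as in the theorem would earn at least $\alpha+2\varepsilon$ in the YES case. By Lemma A.1 it earns at most $\alpha+\varepsilon$ in the NO case, and a constant number of runs tells the cases apart. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

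Until a deal occurs, these opponents only reject and offer $0$. So a policy that reacts within a negotiation reduces to a demand vector once its random choices are fixed. The NO bound, and hence the lower bound for learners, also covers such policies.

### A.3 The Wage Gap

**Proof of Corollary 3.** One-way functions give a pseudorandom generator $G:\{0,1\}^j\to\{0,1\}^{2j}$ (Håstad et al. 1999). That is, $G$ is computable in polynomial time, and no randomized polynomial-time test distinguishes its output on a random seed from a uniform string with non-negligible advantage.

The range of $G$ is in NP. The reduction above therefore maps each string $y$ to a population $\mu^y$, which is a YES instance if $y$ is in the range and a NO instance otherwise. Padding with zero coordinates ensures $n\ge j$.

Let $\mu_2=\mu^y$, where $y$ is the output of $G$ on a random seed. To define $\mu_1$, draw $L$ as before, concede $L/D$ whenever the learner proposes, and offer $0$ otherwise.

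In both populations no payoff exceeds $L/D$, so (2) bounds both attainable wages by $\Phi(\alpha)$. The population $\mu_2$ is a YES instance. Against $\mu_1$, the descending strategy earns at least $\delta^n\,\mathbb E[L/D]\ge\Phi(\alpha)-2/D$. This proves claims 1 and 2.

For claim 3, fix a learner and consider the following polynomial-time test. Given $y$, estimate the learner's earnings against $\mu^y$ to within $\varepsilon/3$, with failure probability $2^{-j}$. The test can supply $\mu^y$ to the learner. Accept if the estimate exceeds $\alpha+3\varepsilon/2$.

A uniform $y$ lies in the range of $G$ with probability at most $2^{-j}$, so the test accepts it with probability at most $2^{1-j}$. The test therefore accepts the output of $G$ with negligible probability. Whenever the learner earns more than $\alpha+2\varepsilon$, the test accepts with probability at least $1-2^{-j}$. So that event has negligible probability. ∎

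## Appendix B: Section 4 Proofs

### B.1 The Upper Bound

We use the following standard fact. With a decreasing learning rate, Hedge on $E\ge2$ experts with payoffs in $[0,1]$ has expected regret $O(\sqrt{t\ln E})$ after any number $t$ of steps (Cesa-Bianchi and Lugosi 2006, Chapter 2).

**Proof of Theorem 4.** *Running time.* Each split uses up $B$ counter increments, so each round's partition is split at most $T/B\le K$ times. There are thus at most $HK+1$ phases between restarts. The number of experts is at most
$$(2K+1)^H\le5^HT^{1/3}=T^{1/3+o(1)},$$
since $H=O(\sqrt{\log T})$ for fixed $\delta$. The total time is $T^{4/3+o(1)}=O(T^2)$.

*Rounding the comparator.* Fix a strategy $d$. In each phase, let $J_r$ be the round-$r$ cell containing $d_r$, and let $\hat d$ be the expert with $\hat d_r=\min J_r$ for $r\le H$. Call step $t$ **bad** if, for some $r\le H$, the cell $J_r$ has more than one point and contains $v_r^{(t)}$.

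For each $r$, the successive cells $J_r$ form a chain with at most $\lceil\log_2(D+1)\rceil$ members that have more than one point. Each such member receives at most $B$ increments. So at most $HB\lceil\log_2(D+1)\rceil$ steps are bad.

At any other step, $\hat d_r\le v_r^{(t)}$ holds exactly when $d_r\le v_r^{(t)}$, for all $r\le H$. If $d$ makes a deal by round $H$, then $\hat d$ makes one in the same round and loses at most $1/K$. Otherwise $d$ earns $0$ if $H=n$, and at most $\delta^H$ if $H<n$. In the latter case $\lambda H^2\ge\ln T$, so $\delta^H\le T^{-1/H}$.

*Total regret.* The phases depend only on the opponent's sequence. Apply the Hedge bound in each phase and sum using Cauchy–Schwarz. True payoffs are at least the truncated ones, so the regret is at most
$$O\left(\sqrt{T(HK+1)H\ln(2K+1)}\right)+HB\lceil\log_2(D+1)\rceil+\frac TK+T^{1-1/H}.$$
Both $\sqrt{TK}$ and $B$ are $O(T^{1-1/(3H)})$, so this is $O(H\log T\cdot T^{1-1/(3H)})$. Finally, $T^{1/(12H)}\ge\exp(\Omega(\sqrt{\log T}))$ eventually exceeds any constant multiple of $H\log T$. The regret is then at most $T^{1-1/(4H)}$. ∎

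### B.2 The Lower Bound

We first encode a formula as a population, and then choose the parameters.

Take a 3-CNF formula with $\nu$ variables and $m\ge1$ clauses. Let $k\ge3$ satisfy $2k+3\le n$. Let $r_1<\dots<r_k<R$ be the learner's first $k+1$ proposing rounds, so that $R+1\le2k+3$. Define
$$N=2^{\lceil\nu/k\rceil},\qquad\kappa=\delta^{R-1},\qquad g=\frac{(1-\delta)\kappa}{16N^3m},\qquad\rho=\frac{N+2}D.$$

**Lemma B.1.** *Suppose $D$ is even and $\rho\le g/10$. There is a population $\mu$ of monotone opponents, which can be sampled in time polynomial in $\nu$, $m$, $k$ and $\log D$, such that:*

- *if the formula is satisfiable, then $\mathrm{OPT}(\mu)\ge\kappa/2+mg-\rho$;*
- *otherwise, $\mathrm{OPT}(\mu)\le\kappa/2+(m-1)g+\rho$.*

*Proof.* **Labels.** Split the variables into $k$ groups of size $\lceil\nu/k\rceil$, adding dummy variables if needed. Identify the assignments of each group with the labels $1,\dots,N$. For each clause $j$, fix a set $I_j$ of exactly three groups that together contain its variables.

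For $a\in[N]^{I_j}$, let $\chi_j(a)=1$ if these labels satisfy clause $j$, and $\chi_j(a)=-1$ otherwise. For $\ell\in\{0,\dots,N+1\}^k$, define $\chi_j(\ell)$ by restricting $\ell$ to $I_j$. Set $\chi_j(\ell)=0$ if one of those three coordinates is $0$ or $N+1$.

**The population.** For $r\le R$, define the baseline concession
$$\beta_r=\lfloor D\delta^{R-r}/2\rfloor/D.$$
Thus $\beta_R=1/2$, and $\kappa/2-1/D\le\delta^{r-1}\beta_r\le\kappa/2$.

Draw a clause $j$, then $a\in[N]^{I_j}$ and $b\in\{0,1\}^{I_j}$, all uniformly. Let $\sigma=(-1)^{\sum_ib_i}\chi_j(a)$. The opponent's concessions are:

- $v_{r_i}=\beta_{r_i}+(a_i+b_i)/D$ for $i\in I_j$;
- $v_r=\beta_r$ in every other round $r<R$;
- for $r\ge R$, $v_r=1/2$ if $\sigma=-1$, and $v_r=v^+:=\lfloor D(1-\delta/2)\rfloor/D$ if $\sigma=1$.

Since $\rho\le(1-\delta)\kappa/2$, we have $v^+>1/2$ and
$$\beta_{r+1}-\beta_r\ge(1-\delta)\kappa/2-1/D\ge(N+1)/D.$$
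So every opponent is monotone.

**The payoff of an arbitrary strategy.** A deal before round $R$ pays at most $\kappa/2+\rho$. Suppose first that $d_r\le\beta_r$ for some $r\le R$. Then every opponent makes a deal by round $r$. If $r=R$, a deal in that round pays $\kappa d_R\le\kappa/2$. Such a strategy earns at most $\kappa/2+\rho$.

Now suppose $d_r>\beta_r$ for all $r\le R$. Define
$$\ell_i=\#\{h\in\{1,\dots,N+1\}:\beta_{r_i}+h/D<d_{r_i}\}.$$
The indicator that bargaining reaches round $R$ is
$$Y=\prod_{i\in I_j}\mathbf 1[\ell_i\ge a_i+b_i].$$
If $Y=1$ and $\sigma=1$, the payoff is at most $\kappa(1-\delta/2)$. If $Y=1$ and $\sigma=-1$, there is no deal in round $R$, so the payoff is at most $\kappa\delta/2$. In all cases,
$$u(d,v)\le\frac\kappa2\big(1+(1-\delta)\sigma Y\big)+\rho.\tag{3}$$
By inclusion–exclusion,
$$\sum_b(-1)^{\sum_ib_i}\prod_{i\in I_j}\mathbf 1[\ell_i\ge a_i+b_i]=\prod_{i\in I_j}\mathbf 1[\ell_i=a_i].$$
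Hence $\mathbb E[\sigma Y\mid j]=\chi_j(\ell)/(8N^3)$, and
$$\mathbb E\left[\frac\kappa2\big(1+(1-\delta)\sigma Y\big)\right]=\frac\kappa2+g\sum_{j=1}^m\chi_j(\ell).\tag{4}$$

**Unsatisfiable formulas.** If every $\chi_j(\ell)$ were $1$, the labels would give a satisfying assignment. So the sum in (4) is at most $m-1$. Together with (3), this shows that strategies of both kinds earn at most $\kappa/2+(m-1)g+\rho$.

**Satisfiable formulas.** Let $\ell\in[N]^k$ encode a satisfying assignment. Demand $\beta_{r_i}+(\ell_i+1)/D$ in round $r_i$, demand $v^+$ in round $R$, and demand $1/2$ in round $R+1$. Demand $1$ in all other rounds. This strategy has labels $\ell$.

A deal before round $R$ pays at least $\kappa/2$. If $Y=1$, the payoff is $\kappa v^+$ when $\sigma=1$, and $\kappa\delta/2$ when $\sigma=-1$. The payoff is therefore always at least $\frac\kappa2(1+(1-\delta)\sigma Y)-\rho$. By (4), its expectation is at least $\kappa/2+mg-\rho$. ∎

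**Proof of Theorem 5.** Let $s$ be the constant in rETH. Choose a rational $\gamma$ with $0<\gamma\le\min\{1,s/(c+2)\}$, and set $C=27/\gamma+9$. Suppose a learner runs in time $O(T^c)$ and, for all large $T$, has expected regret at most $T^{1-C/H}$ against every population of monotone opponents. We use it to decide 3-SAT.

*Parameters.* Take a formula with $\nu$ variables, where $\nu$ is large. After removing duplicates it has $m=O(\nu^3)$ clauses. Set
$$T=D=2^{\lceil\gamma\nu\rceil},\qquad k=\lfloor(H-3)/2\rfloor.$$
For large $\nu$ we have $H\ge C\ge36$. Thus $k\ge H/3$ and $2k+3\le H\le n$. It follows that
$$N\le2\cdot2^{3\nu/H}\le2\,T^{3/(\gamma H)}.$$
Also $\lambda(H-1)^2\le\ln T$, so
$$\kappa\ge\delta^{H-1}\ge T^{-1/(H-1)}\ge T^{-2/H}.$$
For large $\nu$, the quantity $T^{1/H}\ge\exp(\Omega(\sqrt\nu))$ exceeds $128m/(1-\delta)$. Combining these bounds gives $g\ge T^{-(9/\gamma+3)/H}$. Therefore
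$$g^3\ge T^{-C/H}\ge1/T.$$
Since $g\le1/(16N^3)$, we obtain $\rho\le(N+2)g^3\le g/10$, so Lemma B.1 applies. The learner's regret per step is at most $g^3\le g/10$.

*Deciding the formula.* By Lemmas A.1 and B.1, the learner earns at least $\kappa/2+(m-0.2)g$ if the formula is satisfiable. It earns at most $\kappa/2+(m-0.9)g$ otherwise. We can distinguish these cases with bounded error using $O(g^{-2})=O(T)$ runs. Including the sampling of opponents, the total time is $O(T^{c+2})=O(2^{s\nu})$. This contradicts rETH. ∎
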